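# A Logarithmic Threshold for Linking Model Chunks in Shatter

Claude

*Autonomous unpublished manuscript*

## Abstract

Shatter protects decentralized learning by cutting each model into $k$ chunks and gossiping them through virtual nodes whose owners are hidden. We determine how long this conceals which chunks belong together. We study mean estimation on $n\to\infty$ nodes, with fixed $k\ge2$, fixed degree $r\ge2$, and step size at most $1/\ln n$.

For any data with linearly independent chunks, one honest-but-curious node that knows the candidate chunks can tell how those of two other nodes pair up after $\log_r n$ rounds. It only needs to watch its own model. No attacker succeeds in $\log_{r+1}n-\omega(1)$ rounds. With Gaussian data, Gaussian gradient noise and chunks of dimension slightly above $n^2$, we locate a sharp threshold between these values.

For Gaussian data, exact gradients, polynomially small steps and chunks of dimension at least $n^{2+\varepsilon}$, an attacker without side information reconstructs the network's data to any fixed relative error in $O(n/r)$ rounds. This order is optimal, and the constant does not depend on $k$.

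## 1 Introduction

Nodes in decentralized learning (DL) train a common model by averaging with their neighbors, and the exchanged models can expose their data [5, 9]. Shatter, due to Biswas et al. [1], counters this without adding noise. Each real node (RN) hands the $k$ chunks of its model to $k$ virtual nodes (VNs), which gossip over a fresh random $r$-regular graph in every round. A receiver should then be unable to put a model back together, since it does not know which VNs have the same parent.

The privacy theorems of [1] concern one round. They show that exposure decreases with $k$, and they bound the mutual information between the received and unreceived parts of a model. That the parents of VNs remain hidden is an assumption of the system model. We ask how far these guarantees can be extended over time, and how much a larger $k$ can help.

We show that the averaging step itself links the chunks, even when their contents are independent. Our contributions, all for mean estimation with fixed $k,r\ge2$ and $n\to\infty$, are the following.

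- We give a passive test that pairs up chunks within $\log_r n$ rounds, and a lower bound of essentially $\log_{r+1}n$ rounds. The test needs the candidate chunks, linear independence, and step size at most $1/\ln n$ (Theorem 1). For $r=8$, the default in [1], the two bounds differ by less than 6%, whatever $k$ is.
- For Gaussian data and gradient noise, with the same step sizes and $n^2\ln^4n\le d/k\le n^{2+o(1)}$, we prove that the threshold is exactly $\ln n/\mathbb E\ln(1+\mathrm{Bin}(kr,1/k))$ to first order (Theorem 2).
- For Gaussian data, exact gradients, step size at most $n^{-\varepsilon}$ and $d/k\ge n^{2+\varepsilon}$, we show that approximate reconstruction without side information takes $\Theta(n/r)$ rounds (Theorem 3).
- We show that connecting only VNs with the same chunk index makes pairing impossible for these losses (Proposition 4).

## 2 Background and Preliminaries

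### 2.1 Shatter

The RNs are $N_1,\dots,N_n$. A fixed partition splits $\mathbb R^d$ into $k$ chunks of dimension $d_0=d/k$, and $x_{i,s}$ denotes chunk $s$ of a vector $x_i$. The VN $v_i(s)$ carries chunk $s$ of $N_i$, and we call $s$ its *index*. VNs have persistent identifiers, assigned uniformly at random.

In round $t$, an independent uniform $r$-regular graph is drawn on the $nk$ VNs, where $nkr$ is even. Let $A_{t,s}(i,j)$ be the number of VNs of $N_i$ adjacent to $v_j(s)$. An RN averages its own chunk and the received chunks of the same index with equal weights [1, Section 4.2]. The mixing matrix of index $s$ is therefore

$$W_{t,s}(i,j)=\frac{\mathbb 1\{i=j\}+A_{t,s}(i,j)}{1+\sum_{j'}A_{t,s}(i,j')}.$$

The convergence analysis of [1] uses a different rule, with weight $1/r$ per received chunk, which we do not study.

Node $N_i$ holds $z_i\in\mathbb R^d$ and has loss $\frac12\|\theta-z_i\|^2$. With step size $\eta\in(0,1)$, $\gamma=1-\eta$ and $\theta_i^0=0$, training reads

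$$x_i^t=\gamma\theta_i^t+\eta(z_i+\zeta_i^t),\qquad \theta^{t+1}_{i,s}=\sum_jW_{t,s}(i,j)\,x^t_{j,s}.\tag{1}$$

The gradient noise $\zeta_i^t$ is zero unless stated otherwise. The data are *Gaussian* if the $z_i$ are independent $\mathcal N(0,I_d)$ vectors.

### 2.2 Threat Model

The attacker is a single RN $N_a$, $a\notin\{1,2\}$, that follows the protocol. Its *view* after $T$ rounds consists of its own data and noise, and the chunks and sender identifiers received by its VNs.

**Linking.** Let $\tilde z$ be obtained from $z$ by exchanging $z_{1,2}$ and $z_{2,2}$. The two datasets contain the same chunks and differ only in how they are paired. The advantage $\mathrm{Adv}_T(z)$ is the total variation distance between the views under $z$ and $\tilde z$. As in differential privacy, the attacker may know both candidates.

**Reconstruction.** The attacker has only its view and outputs $n-1$ vectors. Their error is

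$$\mathrm{Err}=\min_\sigma\frac1{(n-1)d}\sum_{i\ne a}\|\hat z_{\sigma(i)}-z_i\|^2,$$

where $\sigma$ ranges over bijections. For Gaussian data, outputting zeros gives error close to 1.

## 3 Motivation behind the Attack

Under $z$ and $\tilde z$, the received chunks of any one index have the same law. An attack must therefore compare indices. Three observations suggest how.

**1) The chunks of an RN share a quota.** An RN receives exactly $kr$ chunks per round. If it receives many of index 1, it tends to receive few of index 2. The weights it gives to its own two chunks are thus negatively correlated.

**2) These weights move the network average.** The mixing matrices are not doubly stochastic. When an RN gives itself more weight, the average of all models moves towards its data.

**3) Every node can read the average.** After a logarithmic delay, this movement appears in the attacker's own model.

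## 4 Design of the Attack

Fix a linear *probe* $y$ on chunk 1 and let $h(i)=\langle y,z_{i,1}\rangle$. Write $W_t=W_{t,1}$. By (1), the vector $u_t(i)=\langle y,x^t_{i,1}\rangle/\eta$ satisfies

$$u_0=h,\qquad u_{t+1}=\gamma W_tu_t+h.\tag{2}$$

We call $u$ the *field* with *source* $h$. Its *mass* is $M_t=\mathbf 1^\top u_t$, and the attacker observes the *reading* $Y_t=n\,u_t(a)$. Primes denote the same objects for a probe on a second index, here index 2.

The attacker chooses probes whose sources under $z$ are $h=h'=e_1-e_2$. Under $\tilde z$, the source $h'$ changes sign. For a delay $L$, a block length $B$ and a number of blocks $Q$, it computes

$$Z_j=\gamma^{-L}\big(Y_{L+jB}-\gamma^BY_{L+(j-1)B}\big),\qquad \mathcal T=\frac1{QB}\sum_{j=1}^QZ_jZ'_j.\tag{3}$$

It answers $z$ if $\mathcal T<0$, and $\tilde z$ otherwise.

## 5 Theoretical Analysis

Let $m\sim\mathrm{Bin}(kr,1/k)$, and define

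$$\mathsf H=\mathbb E\ln(1+m),\qquad T_*=\frac{\ln n}{\mathsf H},\qquad \bar\alpha=\mathbb E\frac1{1+m}.$$

We have $\bar\alpha=\frac{k}{kr+1}\big(1-(1-1/k)^{kr+1}\big)<1/r$. Jensen's inequality then gives

$$\ln r<\mathsf H\le\ln(r+1)\quad\text{for every }k.$$

Throughout, $k,r\ge2$ and $\varepsilon\in(0,1)$ are fixed and $n\to\infty$. All proofs are in Appendix A.

### 5.1 Linking

**Theorem 1.** *For all $z$, $\eta$ and $T$,*

$$\mathrm{Adv}_T(z)\le\frac{2(r+1)^T}{n-2}.$$

*Suppose that $\eta\le1/\ln n$ and that $z_{1,s},\dots,z_{n,s}$ are linearly independent for each $s\in\{1,2\}$. Then $\mathrm{Adv}_T(z)\to1$ for $T\ge(1+\varepsilon)T_*$, and in particular for $T\ge\log_rn$. The test (3) achieves this.*

*Remark 1.* The first bound holds even if the attacker is told all graphs and all parents. Hiding the parents therefore prolongs unlinkability by a factor of at most $\ln(r+1)/\ln r$, asymptotically. The test uses only the attacker's own model, so refreshing identifiers or securely aggregating the incoming chunks does not stop it.

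**Theorem 2.** *Let the data be Gaussian and the $\zeta_i^t$ independent $\mathcal N(0,I_d)$. Let $\eta\le1/\ln n$ and $n^2\ln^4n\le d/k\le n^{2+o(1)}$. Then*

$$\mathbb E\,\mathrm{Adv}_T(z)\to\begin{cases}0&\text{if }T\le(1-\varepsilon)T_*,\\ 1&\text{if }T\ge(1+\varepsilon)T_*.\end{cases}$$

*For the second limit, the upper bound on $d/k$ is not needed, and the attacker needs to know only $z_{1,1},z_{2,1},z_{1,2},z_{2,2}$.*

*Remark 2.* In this example, the chunks of every model are independent given the graphs, in every round. The mutual information studied in [1, Theorem 4], conditioned on the graphs, is zero. No improvement of that bound can therefore yield unlinkability over time.

### 5.2 Reconstruction

**Theorem 3.** *Let the data be Gaussian, $\zeta=0$, $\eta\le n^{-\varepsilon}$ and $d/k\ge n^{2+\varepsilon}$. Fix $\delta\in(0,1/2)$. There is $K=O(\delta^{-2})$, independent of $k$, $r$ and $\varepsilon$, such that for large $n$:*

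1. *After $Kn/r$ rounds, a polynomial-time attacker achieves $\mathrm{Err}\le\delta$ with probability at least $1-\delta$.*
2. *After at most $(1-2\delta)(n-1)/r$ rounds, every attacker has $\mathrm{Err}>\delta$ with probability $1-o(1)$.*

*Remark 3.* The second part uses only that the attacker receives $rd$ numbers per round, so it also holds without chunking. Shatter thus delays reconstruction by at most a constant factor beyond what bandwidth already imposes.

### 5.3 Removing the Leak

**Proposition 4.** *Suppose that the $n$ VNs of each index are instead connected by their own independent uniform $r$-regular graph in every round, with $nr$ even. Then $\mathrm{Adv}_T(z)=0$ for all $z$, $\eta$ and $T$, with or without the noise of Theorem 2.*

*Remark 4.* This change leaves the communication cost unchanged. The proof relies on the loss being a sum over chunks.

## 6 Related Work

**Attacks on DL.** El Mrini et al. [5] reconstruct distant nodes' data when the gossip matrix is known. Pasquini et al. [9] can discover a victim's neighborhood when it lies inside the attacker's. Yu et al. [11] attack secure aggregation with lattice methods. Our attacker sees only its own edges of a sparse graph that changes in every round.

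**Linkability of chunks.** The attack evaluated in [1] matches chunks to training sets by their loss. Feng et al. [7] prove network-layer unlinkability for fragments sent through a mixnet, and show experimentally that their contents can remain linkable. Our attack works when the contents are independent. We know of no earlier bound on the number of rounds needed to link Shatter's chunks. One graph per fragment, as in Proposition 4, is also used in Mosaic Learning [2], where it is studied for convergence.

**Borrowed ideas.** Linking flows through a shared resource recalls the load-based attack on Tor of Murdoch and Danezis [8]. Fagnani and Zampieri [6] analyze the drift of the average in asymmetric randomized consensus. The time $T_*$ is an entropic time, and our splitting of paths by weight follows Bordenave et al. [3]; see also [4]. Taking increments over long blocks to suppress observation noise is standard in realized-variance estimation [12].

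## 7 Final Remarks

Among fixed values of $k$, none extends Shatter's unlinkability beyond $\log_rn$ rounds in the setting of Theorem 1. The leak comes from edges between VNs of different indices.

**Other losses.** For arbitrary $C^1$ losses with exact gradients, put $z_i=-\nabla f_i(0)$. As $\eta\to0$, the probed models converge to (2) with $\gamma=1$, for each of the finitely many graph sequences. Our proof allows $\gamma=1$ and tolerates bounded errors in the readings. So the test also pairs up linearly independent chunks of the initial gradients, once $\eta$ is small enough in terms of $n$ and the losses.

**Limitations.** Our results are asymptotic, and the required $n$ is large and depends on $k$ and $r$. We ran no experiments and make no claim about the 100-node deployments of [1], or about $k$ growing with $n$. Without gradient noise, the exact threshold between $\log_{r+1}n$ and $T_*$ remains open.

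## References

[1] S. Biswas, M. Even, A.-M. Kermarrec, L. Massoulié, R. Pires, R. Sharma, M. de Vos. Noiseless privacy-preserving decentralized learning. *PoPETs* 2025(1), 824–844.

[2] S. Biswas et al. Mosaic Learning: A framework for decentralized learning with model fragmentation. arXiv:2602.04352.

[3] C. Bordenave, P. Caputo, J. Salez. Cutoff at the "entropic time" for sparse Markov chains. *Probab. Theory Relat. Fields*, 2019.

[4] P. Caputo, M. Quattropani, F. Sau. A universal cutoff phenomenon for mean-field exchange models. arXiv:2506.12816.

[5] A. El Mrini, E. Cyffers, A. Bellet. Privacy attacks in decentralized learning. *ICML*, 2024.

[6] F. Fagnani, S. Zampieri. Randomized consensus algorithms over large scale networks. *IEEE JSAC*, 2008.

[7] C. Feng et al. UnlinkableDFL: A framework for network-layer unlinkability in decentralized federated learning. arXiv:2602.21343.

[8] S. Murdoch, G. Danezis. Low-cost traffic analysis of Tor. *IEEE S&P*, 2005.

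[9] D. Pasquini, M. Raynal, C. Troncoso. On the (in)security of peer-to-peer decentralized machine learning. *IEEE S&P*, 2023.

[10] N. Wormald. Models of random regular graphs. *Surveys in Combinatorics*, 1999.

[11] W. Yu, C. Ji, J. Bjerva, Q. Li. When topology betrays privacy: Lattice-based reconstruction attacks on secure aggregation in decentralized federated learning. arXiv:2609.08476.

[12] L. Zhang, P. Mykland, Y. Aït-Sahalia. A tale of two time scales. *JASA*, 2005.

## A Postponed Proofs

We take $n$ large. The constants $C,c>0$ may depend on $k$, $r$ and the fixed parameters of the theorem. We write $X=O_P(b)$ if $\mathbb P(|X|>C'b)\to0$ as $C'\to\infty$, uniformly in $n$. The norm $\|\cdot\|$ is Euclidean, and $P=I-\frac1n\mathbf 1\mathbf 1^\top$.

### A.1 One Round

Let $W,W'$ be the mixing matrices of two distinct indices in one round. Their rows sum to 1, their columns sum to at most $r+1$, and their nonzero entries are at least $1/(kr+1)$. Put $\xi=W^\top\mathbf 1-\mathbf 1$, and define $\xi'$ likewise.

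The law of $(W,W')$ is invariant under relabeling the RNs. A matrix with this invariance is a combination of $P$ and $\mathbf 1\mathbf 1^\top$. Hence there are scalars $\alpha,\rho,\rho',\kappa$ with

$$\mathbb EW=\alpha P+(I-P),\qquad \mathbb E[W^\top PW]=\mathbb E[PWW^\top P]=\rho P,$$

$$\mathbb E[W^\top PW']=\rho'P,\qquad \mathbb E[\xi\xi'^\top]=-\kappa P.$$

The two matrices equated to $\rho P$ agree because they have the same trace. Note that $\mathbb E\xi=0$. Let

$$\beta=\mathbb E\sum_jW(1,j)^2,\qquad \mathsf H_n=-\mathbb E\sum_jW(1,j)\ln W(1,j).$$

**Lemma 5.** *We have $\alpha\to\bar\alpha$ and $\mathsf H_n\to\mathsf H$. For large $n$, we have $0<\alpha\le\frac12$, $\rho\le\beta\le\frac12$, $\rho'>0$ and $\kappa\ge c$. Also, $\mathbb E\langle\xi,g\rangle^4\le C\|Pg\|^4$ for every $g\in\mathbb R^n$.*

*Proof.* Draw the graph first and place the VN labels on it uniformly at random. Reveal the VNs of $N_1$ and their neighbors. Then, for each of the $2r$ neighbors of the two relevant VNs of $N_1$, reveal all VNs of its parent and their neighbors.

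This reveals $O(1)$ labels. The expected number of cycles of length at most 4 in a random $r$-regular graph is $O(1)$ [10]. So with probability $1-o(1)$, each newly revealed neighbor is a new vertex with a new parent. The indices of these neighbors converge in law to independent uniform variables.

In the limit, $N_1$ receives $m$ and $m'$ chunks of the two indices, distributed as two cell counts of $kr$ balls in $k$ cells. Row 1 of $W$ has $1+m$ equal nonzero entries. Since $\alpha=(n\mathbb EW(1,1)-1)/(n-1)$, we obtain $\alpha,\beta\to\bar\alpha<\frac12$ and $\mathsf H_n\to\mathsf H$.

In the same limit,

$$\xi(1)=\frac1{1+m}+J-1,\qquad \xi'(1)=\frac1{1+m'}+J'-1.$$

Here $J$ and $J'$ are the total weights that the receivers give to the two chunks of $N_1$. The variables $J$, $J'$ and $(m,m')$ depend on disjoint sets of revealed indices, so they are independent. Thus

$$\kappa\to-\mathrm{Cov}\Big(\frac1{1+m},\frac1{1+m'}\Big).$$

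Given $m$, we have $m'\sim\mathrm{Bin}(kr-m,1/(k-1))$, so $\mathbb E[1/(1+m')\mid m]$ is strictly increasing in $m$. The covariance is therefore strictly negative.

Taking traces gives $(n-1)\rho\le n\beta-1$ and $(n-1)\rho'\ge n(kr+1)^{-2}-(r+1)$. This proves the claims on $\rho$ and $\rho'$.

For the fourth moment, assume $\sum_i g(i)=0$, which is allowed because $\xi\perp\mathbf 1$. The value $\mathbb E[\xi(i_1)\cdots\xi(i_4)]$ is bounded and depends only on which of the four arguments coincide. By inclusion–exclusion, the sum of $g(i_1)\cdots g(i_4)$ over each such pattern is a fixed integer combination of $\sum_i g(i)^4$ and $\|g\|^4$. ∎

Let $\Pi$ be a product of $\ell$ independent copies of $W$. For a fixed column vector $g$ and a fixed row vector $\nu$ with $\nu\mathbf 1=0$, Lemma 5 gives

$$\mathbb E\|P\Pi g\|^2\le2^{-\ell}\|Pg\|^2,\qquad \mathbb E\|\nu\Pi\|^2\le2^{-\ell}\|\nu\|^2,\qquad \mathbb E(\mathbf 1^\top\Pi g-\mathbf 1^\top g)^2\le C\|Pg\|^2.\tag{4}$$

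For the last bound, apply the factors to $g$ one at a time. The sum of the entries is a martingale with increments of the form $\langle\xi,\cdot\rangle$, and their variances decay geometrically by the first bound.

### A.2 The Masses Are Correlated

**Lemma 6.** *Let $h,h'$ have sum zero and $\ell_1$ norm at most $R$. Let $\gamma\le1$ and $\gamma^B\ge\frac12$. Then $\mathbb E\|Pu_t\|^3\le CR^3$ for all $t$, and*

$$\mathbb E|M_B|^3\le CR^3B^{3/2},\qquad \mathbb E[M_BM'_B]=-\lambda B\langle h,h'\rangle,$$

*where $\lambda\ge\kappa/4$ does not depend on $h,h'$.*

*Proof.* The vector $g=\Pi e_j$ has entries in $[0,1]$, so $\|Pg\|^2\le\mathbf 1^\top g$. By (4), $\mathbb E\|Pg\|^2\le2^{-\ell}$ and $\mathbb E\|Pg\|^4\le C$. Cauchy–Schwarz gives $\mathbb E\|Pg\|^3\le C2^{-\ell/2}$. The first claim follows from Minkowski's inequality and

$$u_t=\Phi_th,\qquad \Phi_t=\sum_{\ell=0}^t\gamma^\ell W_{t-1}\cdots W_{t-\ell}.$$

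By (2), $M_B=\sum_{t<B}\gamma^{B-t}\langle\xi_t,u_t\rangle$. The terms are martingale differences of $L^3$ norm at most $CR$, by Lemma 5. Burkholder's and Minkowski's inequalities give the second claim. Moreover,

$$\mathbb E[M_BM'_B]=-\kappa\sum_{t<B}\gamma^{2(B-t)}\,\mathbb E\langle Pu_t,Pu'_t\rangle.$$

Integrating out the rounds from the latest to the earliest yields

$$\mathbb E\langle Pu_t,Pu'_t\rangle=\langle h,h'\rangle\sum_{\ell,\ell'\le t}\gamma^{\ell+\ell'}(\rho')^{\min(\ell,\ell')}\alpha^{|\ell-\ell'|}.$$

All terms of the last sum are nonnegative, and the first equals 1. ∎

We use Lemma 6 as follows. Suppose $Z_j=\tilde M_j+E_j$ and $Z'_j=\tilde M'_j+E'_j$, where the $(\tilde M_j,\tilde M'_j)$ are independent copies of $(M_B,M'_B)$. Put $\mathcal D^2=\frac1{QB}\sum_{j\le Q}(E_j^2+E_j'^2)$. Then

$$\frac1{QB}\sum_{j\le Q}Z_jZ'_j=-\lambda\langle h,h'\rangle+O_P(R^2Q^{-1/3})+O_P(R)\,\mathcal D+O(\mathcal D^2).\tag{5}$$

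The first error term follows from the von Bahr–Esseen inequality, $\mathbb E|\sum X_j|^{3/2}\le2\sum\mathbb E|X_j|^{3/2}$ for independent centered $X_j$. The other two follow from Cauchy–Schwarz.

### A.3 Heavy and Light Paths

Fix a time $t$ and let $\mu_\ell=e_a^\top W_{t-1}\cdots W_{t-\ell}$. This is the law after $\ell$ steps of a walk that starts at $a$ and uses the matrices backwards in time. The *weight* of a path is the product of its transition probabilities.

Let $e^{-S_\ell}$ be the weight of the path taken. After averaging over the graphs, $S_\ell$ has independent, identically distributed increments in $[0,\ln(kr+1)]$. Their mean is $\mathsf H_n$, and $\mathbb Ee^{-S_1}=\beta$.

Given $\omega>0$, call a path *heavy* if its weight exceeds $\omega$, and *light* otherwise. Split $\mu_\ell=\mu_\ell^>+\mu_\ell^\le$ accordingly.

**Lemma 7.** *For $j\ne a$:*

1. $(n-1)\,\mathbb P(\mu^>_\ell(j)>0)\le\mathbb E[e^{S_\ell};e^{-S_\ell}>\omega]\le1/\omega$.
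2. $(n-1)\,\mathbb E\mu^\le_\ell(j)\le\mathbb P(e^{-S_\ell}\le\omega)$.
3. $(n-1)\,\mathbb E\mu^\le_\ell(j)^2\le\mathbb E\|\mu^\le_\ell\|^2\le\mathbb E[e^{-S_\ell};e^{-S_\ell}\le\omega]+C/n$.

*Proof.* The $n-1$ nodes other than $a$ are exchangeable. The middle term in part 1 is the expected number of heavy paths, and the right side of part 2 is the expected total light weight.

For part 3, run two walks that are independent given the graphs. Then $\mathbb E\|\mu_\ell^\le\|^2$ is the probability that both take light paths and end at the same node. Identical paths contribute the first term of the bound.

Otherwise the walks separate at some time. Whether they are together is a two-state Markov chain. Walks that are together stay so with probability $\beta\le\frac12$. Walks that are apart meet with probability

$$q=\mathbb E\sum_jW(1,j)W(2,j)\le\frac{r+1}{n-1},$$

where we used the bound on column sums. By induction, walks that have separated are together at any given later time with probability at most $2q$. ∎

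### A.4 Reading the Mass

Put $w=\lceil(\ln n)^{2/3}\rceil$, $\ell_0=\lceil\ln n/\mathsf H_n\rceil$, $L=\ell_0+2w$ and $\Lambda=(\ln n)^{2/5}$.

**Lemma 8.** *Let $h=\pm(e_1-e_2)$, $\gamma\in(0,1]$ and $t\le\ln n$. Then*

$$\mathbb P\big(|Y_{t+L}-\gamma^LM_t|>C\Lambda\big)\le C(\ln n)^{-2/15}.$$

*Proof.* Take $h=e_1-e_2$ and start the backward walk at time $t+L$. Put $X_\ell=n\mu_\ell$, $\Delta_\ell=X_\ell(1)-X_\ell(2)$ and $\Sigma_\ell=X_\ell(1)+X_\ell(2)$. Then

$$Y_{t+L}=\sum_{\ell<L}\gamma^\ell\Delta_\ell+\gamma^Ln\mu_Lu_t.$$

Let $\chi=C\exp(-c(\ln n)^{1/3})$. By Hoeffding's inequality, $\mathbb P(|S_\ell-\ell\mathsf H_n|\ge w/4)\le\chi$ for $\ell\le L$. We treat three ranges separately, and write $\ell_1=\ell_0-w$.

*Short paths, $\ell\le\ell_1$.* Take $\omega=\ln^2n/n$. By Lemma 7(1), with probability $1-C/\ln n$, no heavy path of such a length ends in $\{1,2\}$. By Lemma 7(2), light paths contribute at most $C\chi\ln n$ to $\mathbb E\sum_{\ell\le\ell_1}\Sigma_\ell$. Hence $\sum_{\ell\le\ell_1}\Sigma_\ell\le1$ with probability $1-C/\ln n$.

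*The window, $\ell_1<\ell<L$.* Take $\omega=\Lambda/n$. Parts 1 and 3 of Lemma 7 give, for $j\in\{1,2\}$,

$$\mathbb E\min(X_\ell(j),\Lambda)^2\le\Lambda^2\,\mathbb P(\mu_\ell^>(j)>0)+n^2\,\mathbb E\mu_\ell^\le(j)^2\le2\Lambda\,\mathbb Ee^{-|S_\ell-\ln(n/\Lambda)|}+C.$$

Since $\mathbb P(S_\ell<1)\le e\,2^{-\ell}$, the Markov property shows that $S$ visits any half-open unit interval at most $2e$ times in expectation. Summing over unit intervals gives $\sum_\ell\mathbb Ee^{-|S_\ell-x|}\le C$ for every $x$. Therefore

$$\sum_{\ell=\ell_1}^{L}\mathbb E\min(\Sigma_\ell,\Lambda)^2\le C(\Lambda+w).\tag{6}$$

Let $W$ be the matrix used in step $\ell+1$. Write $\Delta_{\ell+1}=\alpha\Delta_\ell+D_\ell^{\rm near}+D_\ell^{\rm far}$, where

$$D_\ell^{\rm near}=\sum_{i\le2}X_\ell(i)\big(W(i,1)-W(i,2)\big)-\alpha\Delta_\ell,\qquad D_\ell^{\rm far}=\sum_{i\ge3}X_\ell(i)\big(W(i,1)-W(i,2)\big).$$

Given the first $\ell$ matrices, $D_\ell^{\rm near}$ is centered and bounded by $2\Sigma_\ell$. The variable $D_\ell^{\rm far}$ is bounded by $\Sigma_{\ell+1}$. It is conditionally symmetric, because exchanging labels 1 and 2 in $W$ changes its sign. Hence

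$$\hat D_\ell=D_\ell^{\rm near}\,\mathbb 1\{\Sigma_\ell\le\Lambda\}+D_\ell^{\rm far}\,\mathbb 1\{|D_\ell^{\rm far}|\le\Lambda\}$$

is a martingale difference. By (6), $\sum_{\ell=\ell_1}^{L-1}\mathbb E\hat D_\ell^2\le C(\Lambda+w)$. Also by (6), the probability that some $\Sigma_\ell$ with $\ell_1\le\ell\le L$ exceeds $\Lambda$ is at most $C(\Lambda+w)/\Lambda^2$.

Outside that event no truncation occurs, and solving the recursion gives

$$\sum_{\ell_1<\ell<L}\gamma^\ell\Delta_\ell=b\,\Delta_{\ell_1}+\sum_{\ell=\ell_1}^{L-2}b_\ell\hat D_\ell,$$

with deterministic $b,b_\ell\in[0,2]$. By Chebyshev's inequality, this is at most $3\Lambda$ in absolute value, except with probability $C(\Lambda+w)/\Lambda^2\le C(\ln n)^{-2/15}$.

*The remaining term.* Let $\Pi=W_{t+w-1}\cdots W_t$. Then $\mu_L=\frac1n\mathbf 1^\top\Pi+\nu$, where $\nu=\mu_{\ell_0+w}P\Pi$.

Split $\mu_{\ell_0+w}$ at $\omega=1/n$. The heavy part has expected $\ell_1$ norm at most $\chi$. The light part has expected squared norm at most $C/n$, by Lemma 7(3). Stochastic matrices do not increase the $\ell_1$ norm of row vectors, so (4) gives

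$$\mathbb E\|\nu\|_1\le2\chi+C2^{-w/2}\le C\chi.$$

Each vector $\nu W_{t-1}\cdots W_{t-\ell}$ has $\ell_1$ norm at most $\|\nu\|_1$, and its coordinates other than $a$ are exchangeable. Thus $\mathbb E|n\nu u_t|\le C(t+1)\chi=o(1)$. Finally, $\mathbb E(\mathbf 1^\top\Pi u_t-M_t)^2\le C$ by (4) and Lemma 6. It follows that $|n\mu_Lu_t-M_t|\le\Lambda$, except with probability $C/\Lambda$. ∎

### A.5 Proof of Theorem 1

**Impossibility.** Run the protocol on $z$ and $\tilde z$ with the same graphs and identifiers. Let $I_0=\{1,2\}$. Obtain $I_{t+1}$ from $I_t$ by adding the RNs that receive chunk 2 from a member of $I_t$ in round $t$. Then $|I_T|\le2(r+1)^T$, and the views agree unless $a\in I_T$. The nodes outside $\{1,2\}$ are exchangeable, which gives the bound.

**The attack.** Linear independence provides the probes of Section 4. Use $L$ from Lemma 8, together with $B=\lceil(\ln n)^{5/6}\rceil$ and $Q=\lceil(\ln n)^{1/15}\rceil$. The test takes $L+QB=(1+o(1))T_*$ rounds. Since $\eta\le1/\ln n$, we have $\gamma^B\ge\frac12$ and $\gamma^L\ge c$.

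By Lemma 8 and a union bound, with probability $1-o(1)$ we have, for all $j\le Q$,

$$Z_j=M_{jB}-\gamma^BM_{(j-1)B}+O(\Lambda).$$

Let $t_0=(j-1)B$, and let $\Pi$ be the product of the $B$ matrices of block $j$. Let $\tilde M_j$ be the mass after $B$ steps of the field restarted from $h$ at time $t_0$. Then

$$M_{jB}-\gamma^BM_{t_0}=\tilde M_j+\gamma^B(\mathbf 1^\top\Pi-\mathbf 1^\top)(u_{t_0}-h).$$

The last term has bounded second moment, by (4) and Lemma 6. The same statements hold for the second index, and the pairs $(\tilde M_j,\tilde M_j')$ are independent across blocks.

So (5) applies with $R=2$ and $\mathcal D^2=O_P(\Lambda^2/B)=o_P(1)$. We obtain $\mathcal T=-2\lambda+o_P(1)$ under $z$ and $\mathcal T=2\lambda+o_P(1)$ under $\tilde z$, where $\lambda\ge c$. The argument is unchanged if each reading is perturbed by $O(1)$. Finally, $\mathsf H>\ln r$ gives the claim for $T\ge\log_rn$. ∎

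### A.6 Proof of Theorem 2

Let $\tau=C\sqrt{\ln n/d_0}$. By Bernstein's inequality, with probability $1-o(1)$,

$$\big|\langle z_{i,s},z_{j,s}\rangle/d_0-\mathbb 1\{i=j\}\big|\le\tau\quad\text{for all }i,j,s.\tag{7}$$

Likewise, $|\langle z_{j,s},\zeta^t_{i,s}\rangle|/d_0\le\tau$ for all $i,j,s$ and $t\le2T_*$.

**The attack.** Use the probes $(z_{1,s}-z_{2,s})/d_0$ for $s=1,2$. In each round, the source differs from that of Section 4 by at most $4\tau$ in every coordinate. Stochastic matrices do not increase the maximum norm, so each reading changes by at most $4n(t+1)\tau=o(1)$. Section A.5 applies.

**Impossibility.** Condition on $z$, the graphs and the identifiers, and use the matrices of index 2. Let $\mathcal O$ be the set of pairs $(j,t)$, $t<T$, such that the attacker receives $x^t_{j,2}$. Then $|\mathcal O|\le krT$.

Give the two runs the same noise, with one exception. At each $(j,t)\in\mathcal O$, shift $\zeta^t_{j,2}$ in the run on $\tilde z$ so that the chunk sent is the same in both runs.

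The difference between the runs at $x^t_{j,2}$ is then $\eta\,\Gamma_t(j)(z_{2,2}-z_{1,2})$. Here $\Gamma$ follows (2) with source $e_1-e_2$, except that it is reset to zero on $\mathcal O$. By induction, both before and after a reset,

$$|\Gamma_t(j)|\le\Phi_t(j,1)+\Phi_t(j,2).$$

The attacker averages only values at which $\Gamma$ vanishes, so its own noise is never shifted. The two views therefore coincide.

The shifts are deterministic under our conditioning. Shifting a standard Gaussian vector changes its law in total variation by at most the norm of the shift. So the conditional advantage is at most

$$\sqrt{krT}\;\|z_{2,2}-z_{1,2}\|\max_{(j,t)\in\mathcal O}\big(\Phi_t(j,1)+\Phi_t(j,2)\big).\tag{8}$$

For $(j,t)\in\mathcal O$, we have $\Phi_t(j,i)\le(kr+1)\gamma^{-1}\Phi_{t+1}(a,i)$. Moreover, $\Phi_t(a,i)=\sum_{\ell\le t}\gamma^\ell\mu_\ell(i)$ for the walk started at time $t$.

Take $\omega=n^{-1+\varepsilon/2}$. For $\ell\le(1-\varepsilon)T_*$, Hoeffding's inequality gives $\mathbb P(e^{-S_\ell}\le\omega)\le n^{-2c}$. Apply Lemma 7(1), Lemma 7(2) and Markov's inequality to the $O(\ln^2n)$ pairs $(t,\ell)$. With probability $1-o(1)$, we get $\Phi_t(a,i)\le n^{-1-c}$ for all $t\le T$ and $i\in\{1,2\}$.

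By (7), $\|z_{2,2}-z_{1,2}\|\le2\sqrt{d_0}\le n^{1+o(1)}$. Thus (8) tends to zero in probability. Averaging over the conditioning completes the proof. ∎

### A.7 Proof of Theorem 3

Set $K_0=10^5/\delta^2$, $T_1=\lceil K_0n/r\rceil$, $L_0=\lceil8\log_2n\rceil$ and $R=\ln^4n$. The attack first estimates each chunk and then links the estimates.

**Step 1: estimating the chunks.** Let $p=kr/(nk-1)$, so that $pT_1\ge K_0$. For each VN $v=v_j(s)$ with $j\ne a$, the attacker uses the identifier of $v$ to form

$$y_v=\frac{1-\bar\alpha}{\eta pT_1}\sum_{t<T_1}A_{t,s}(a,j)\,(x^t_{j,s}-x^t_{a,s}).$$

VNs that it never meets are represented by placeholders with $y_v=0$. We have $y_v=\sum_ig_v(i)z_{i,s}$, where

$$g_v=\frac{1-\bar\alpha}{pT_1}\sum_{t<T_1}A_{t,s}(a,j)\,\varphi_t,\qquad \varphi_t=\Phi_t^\top(e_j-e_a).$$

The vector $g_v$ has sum zero. Put $\epsilon_v=\|g_v-(e_j-e_a)\|$.

The count $A_{t,s}(a,j)$ is hypergeometric, with mean $p$ and variance at most $p$, and it is independent of earlier rounds. By (4), $\mathbb E\|\varphi_t\|^2\le25$. So replacing each count by $p$ changes $g_v$ by a martingale sum of mean square at most $25/K_0$.

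The resulting vector $(1-\bar\alpha)T_1^{-1}\sum_t\varphi_t$ has mean $(1+o(1))(e_j-e_a)$, since $\gamma\alpha\to\bar\alpha$. The $\ell$-th summands of $\varphi_t$ and $\varphi_{t'}$ are independent when $|t-t'|\ge\ell$. Its deviation in $L^2$ is therefore at most $\sum_\ell(4\ell2^{-\ell}/T_1)^{1/2}=o(1)$. Hence

$$\mathbb E\epsilon_v^2\le26/K_0.\tag{9}$$

Each summand of $\varphi_t$ has $\ell_1$ norm at most 2. By (4), those with $\ell\ge L_0$ have total expected $\ell_1$ norm $O(n^{-3})$. So with probability $1-o(1)$, $\|\varphi_t\|_1\le2L_0+1$ for all $j,s,t$. By Chernoff's bound, every VN is also met at most $\ln^2n$ times with probability $1-o(1)$. On these events, $\|g_v\|_1\le R/3$ for all $v$.

Condition on data satisfying (7), and on graphs of the first $T_1$ rounds satisfying this bound. Note that $n\tau\le n^{-\varepsilon/3}$.

**Step 2: estimating overlaps.** Let $b_v=\langle y_v,z_{a,s}\rangle/d_0$, which equals $g_v(a)+O(R\tau)$. The attacker removes its own component by using the affine probe

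$$\psi_v(x)=\langle y_v-b_vz_{a,s},x\rangle/d_0+b_v/n.$$

By (7), $\psi_v(z_{i,s})=h_v(i)+O(R\tau)$, where $h_v=g_v-g_v(a)Pe_a$. This vector has sum zero and satisfies

$$\|h_v\|_1\le R,\qquad |h_v(a)|\le R/n,\qquad \|h_v-Pe_j\|\le2\epsilon_v.\tag{10}$$

Update (1) is an affine combination. Hence $U_t(i)=\psi_v(x^t_{i,s})/\eta$ obeys the recursion in (2) with source $(\psi_v(z_{i,s}))_i$. Its initial value differs from this source by a constant vector. In particular, $\|PU_t\|\le n^2$ for $t=O(n)$.

Let $Q=\lceil\ln^{27}n\rceil$ and $B=\lceil\ln^{47}n\rceil$. Then $\gamma^B\ge\frac12$, because $\eta\le n^{-\varepsilon}$. Divide the rounds after $T_1$ into epochs of length $L_0+B$. For an epoch starting at $t_0$, the attacker computes

$$Z=\gamma^{-L_0}\,n\big(U_{t_0+L_0+B}(a)-\gamma^BU_{t_0+L_0}(a)\big).$$

Let $u$ be the field with source $h_v$ driven by the graphs of this epoch, and let $\Pi_t$ be the product of its first $t$ matrices. Entrywise,

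$$U_{t_0+t}=u_t+\gamma^t\Pi_t(U_{t_0}-h_v)+O(tR\tau).$$

The third term contributes $o(1)$ to $Z$. The second contributes at most $2n\|P\Pi_{L_0}(U_{t_0}-h_v)\|$, since constant vectors cancel in $Z$. By (4), this has conditional mean $O(1/n)$.

For the first term, let $t\in\{0,B\}$ and let $\Pi$ be the product of the $L_0$ matrices following step $t$. Then

$$Y_{t+L_0}=\sum_{\ell<L_0}\gamma^\ell n\mu_\ell h_v+\gamma^{L_0}\big(\mathbf 1^\top\Pi u_t+n(P\Pi u_t)(a)\big).$$

By (10) and exchangeability, $\mathbb E|n\mu_\ell h_v|\le3R$. By (4) and Lemma 6, the bracket differs from $M_t$ by $O(R)$ in $L^2$. Since $M_0=0$, we conclude that $Z=M_B+E$ with $\mathbb E[|E|\mid\text{past}]\le CRL_0$.

Now take $v$ of index 1 and $v'$ of another index, and use a group of $Q$ epochs. In (5) we have $\mathcal D=O_P(RL_0\sqrt{Q/B})$, so the total error is $O_P(1/\ln n)$. Thus, given the past, $-\frac1{QB}\sum ZZ'$ is within $C/\ln n$ of $\lambda\langle h_v,h_{v'}\rangle$ with probability at least $3/4$.

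The attacker takes the median over $\lceil\ln^2n\rceil$ consecutive groups. By Azuma's inequality and a union bound, the medians have this accuracy for all pairs with probability $1-o(1)$. This step takes $o(n)$ rounds, so $K=K_0+1$ suffices.

**Step 3: assembling the chunks.** For each $s\ge2$, compute a maximum-weight perfect matching between the other RNs' VNs of indices 1 and $s$, with the medians as weights. Since $\lambda\ge c$, it minimizes $\sum\|h_v-h_{v'}\|^2$ up to $o(n)$.

Let $\mathcal E_s$ be the sum of $\epsilon_v^2$ over index $s$. By (10), the correct matching costs at most $8(\mathcal E_1+\mathcal E_s)$. A pair with different parents $j\ne j'$ satisfies

$$2=\|Pe_j-Pe_{j'}\|^2\le3\big(4\epsilon_v^2+\|h_v-h_{v'}\|^2+4\epsilon_{v'}^2\big).$$

So the number of wrong pairs is $F_s\le18(\mathcal E_1+\mathcal E_s)+o(n)$. Set $F_1=0$.

For each $v$ of index 1, output the vector whose chunk $s$ is $y_{v'}+z_{a,s}$. Here $v'$ is the VN of index $s$ matched to $v$, and $v'=v$ for $s=1$. By (7), the Gram matrix of each index has operator norm at most $2d_0$. The total squared error is therefore at most $d_0\sum_s(4\mathcal E_s+8F_s)$, which gives

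$$\mathrm{Err}\le\frac1{(n-1)k}\sum_s(148\,\mathcal E_s+144\,\mathcal E_1)+o(1).$$

By (9), the first term has unconditional mean at most $8000/K_0$. Markov's inequality proves part 1.

**Impossibility.** Reveal all graphs and parents to the attacker. Given its own data, the view then consists of at most $Trd$ linear functionals of $(n-1)d$ independent standard Gaussians. The conditional law of the data is standard Gaussian on an affine subspace of dimension $\Delta\ge2\delta(n-1)d$.

For each fixed $\sigma$, the total squared error stochastically dominates a chi-square variable with $\Delta$ degrees of freedom. Such a variable is at most $\Delta/2$ with probability at most $e^{-\Delta/16}$. Since $d\ge n^2$, a union bound over the $(n-1)!$ bijections proves part 2. ∎

### A.8 Proof of Proposition 4

Exchange the labels 1 and 2 in the graphs, identifiers and noise of index 2, and leave the other indices alone. This preserves the law of all the randomness. In (1), each index evolves separately. The exchange therefore turns a run on $z$ into a run on $\tilde z$ with the same view. ∎
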